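\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\setlist[enumerate]{nosep}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\rnd}[1]{\llbracket #1\rrbracket}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Distance from Multidimensional Apportionments to the Fair Share}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electoral systems are increasingly asked to represent voters by district, political list, and demographic group at once. Multidimensional divisor methods do so by scaling and rounding the votes, and they are justified as the integral counterpart of a fractional ideal, the fair share. We determine how far from this ideal they can be. Consider $H$ seats and $K$ district--list--group triples, all with positive votes, and let $H/K\to\infty$. For every rounding rule with a positive first signpost, the apportionments found by the known linear programming approach have worst-case $\ell_1$ distance $(1+o(1))\sqrt{\kappa HK}$ from the fair share, where $\kappa=1/\eu$ for D'Hondt and $\kappa=1/(2\eu)$ for Webster. The lower bound applies to all proportional apportionments with bounded deviations from the marginals. It holds for $n\times n\times n$ elections with $H=2^{o(n)}$ and for two-gender $n\times n\times 2$ elections with $H=o(n^6)$. We then show that the axiom of consistency alone forces such errors. Every consistent three-dimensional integral method misses the fair share of some triple by $2^{\Omega(n)}$ seats in some election of size at most $n\times n\times n$. The least constant $\kappa$ that any such method can achieve is $0.1544\ldots$. With a tolerance of one seat in the marginals, it is achieved by lowering the first signpost of Webster's rule to $0.4197\ldots$.
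\end{abstract}

\section{Introduction}

Dividing something indivisible in proportion to given claims involves two operations: scaling, which produces the ideal shares, and rounding, which makes them whole. Divisor methods combine the two, and in the classic apportionment problem they do so at little cost. The total distance between their outcome and the ideal shares is at most twice the number of parties, whatever the size of the house.

Modern elections often involve several classifications at once. The Chilean Constitutional Convention of 2021, for instance, had to reflect districts, political lists, and genders. The ideal shares are then given by the \emph{fair share}, the tensor obtained by scaling the votes until every district, list, and gender has its prescribed total. \citet{BD89} developed this notion and its integral version in two dimensions. \citet{CCV22} extended the integral version to any dimension, at the price of small deviations from the prescribed totals.

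\citet{CCDV24} turned this theory into concrete electoral systems. They justify it through an axiomatic characterization of the fair share by exactness, consistency, and homogeneity, and they view proportional apportionments as its integral version. They also evaluate their systems by the distance to the fair share, which they call the $3$-dimensional Gallagher index. However, a proportional apportionment does not round the fair share. It rounds another scaling of the votes, whose multipliers have been readjusted to compensate for the rounding. How much of the axiomatic justification carries over to the seats therefore depends on how far apart the two tensors can be, and on whether another integral method in the spirit of the axioms could do better.

\paragraph{Our contribution.}
We answer both questions asymptotically, with sharp constants. Throughout, votes are positive, rounding rules have a positive first signpost, $H$ is the house size, and $K$ is the number of cells of the vote tensor.

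We associate a constant $\kappa$ with each rounding rule and show that the apportionments computed by \citet{CCV22} lie within $\ell_1$ distance $\sqrt{\kappa HK}+O(K)$ of the fair share (Theorem~\ref{thm:upper}). Our main construction shows that this is tight when $H/K\to\infty$, including the constant (Theorem~\ref{thm:lower}). It covers $n\times n\times n$ elections with $H=2^{o(n)}$, where even a single cell can be off by $\Omega(\sqrt{HK})$ seats. It also covers $n\times n\times r$ elections with $r\ge2$ fixed and $H=o(n^{2r+2})$, and in particular the two-gender method TPM of \citet{CCDV24}. The lower bound holds for \emph{every} approximately proportional apportionment, as long as the deviation allowed in each total is negligible compared with the number of cells in that total. When the house size is unrestricted and the deviations are constant, the worst-case error in a cell is $\Theta(n^{r+1})$ for $r$ groups and $2^{\Theta(n)}$ for $n$ groups (Theorem~\ref{thm:large}).

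Integrality is not the cause of these errors: rounding the fair share down and handing out the remaining seats meets all totals exactly with $\ell_1$ error at most $2K$. The cause is consistency, which asks that every part of an outcome be an outcome for that part. We prove that every consistent three-dimensional method has a cell error of $2^{\Omega(n)}$ in some election of size at most $n\times n\times n$, even if it may disregard the prescribed totals (Theorem~\ref{thm:exp}). Finally, we find the least coefficient of $\sqrt{HK}$, as $H/K\to\infty$, over all such methods (Theorem~\ref{thm:optimal}). It is approximately $0.393$, against $0.607$ for Jefferson/D'Hondt and $0.429$ for Webster/Sainte-Lagu\"e, and it is attained by changing a single signpost of Webster's rule.

\paragraph{Further related work.}
The books by \citet{BY01} and \citet{Puk17} treat the relation between divisor methods and ideal shares in one dimension. The closest work to ours is by \citet{MV21}, who raised our first question in two dimensions and showed that the $\ell_1$ distance can be arbitrarily large for every rounding rule. We are not aware of earlier lower bounds on this distance that are specific to three dimensions. \citet{CMV25} strengthened the rounding theorem of \citet{CCV22} so as to control the house size, and the underlying discrepancy bounds were recently improved by \citet{GFL26}. These advances concern the deviations from the totals, and our lower bounds are unaffected by them.

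Several of our tools have a long history. That three-way tables can encode ill-conditioned linear systems is known from the universality theorem of \citet{DO06}; our amplifier is an explicit example of this phenomenon. The proof of Theorem~\ref{thm:upper} follows the usual Cauchy--Schwarz proof of Pinsker's inequality, and the upper bounds in Theorem~\ref{thm:large} use the proximity argument of \citet{CGST86} and \citet{HS90}.

\section{Preliminaries}\label{sec:prelims}

Let $N_1,\ldots,N_d$ be disjoint sets of sizes $n_1,\ldots,n_d$. We call the members of $E=\prod_i N_i$ \emph{cells} and write $K=|E|$. The \emph{slice} of an element $v\in N_i$ consists of the $K/n_i$ cells $e$ with $e_i=v$, and the \emph{marginals} of a tensor are its sums over the slices. An \emph{instance} $(\calV,m,H)$ specifies votes $\calV_e$ for the cells and marginals $m_v$ that add up to $H$ in each dimension. Votes and prescribed marginals are always strictly positive integers. When $d=3$, we speak of districts, lists, and groups.

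A function $\psi$ on $E$ is \emph{additive} if it has the form $\psi(e)=\sum_i\psi_i(e_i)$. We repeatedly use that
\begin{equation}\label{eq:orth}
\sum_{e\in E}\psi(e)(y_e-y'_e)=0\qquad\text{if $\psi$ is additive and $y,y'$ have the same marginals.}
\end{equation}
A \emph{scaling} of $\calV$ is a tensor $\calV\exp(\psi)$ with $\psi$ additive. The \emph{fair share} $f$ is the unique scaling with marginals $m$ \citep{FL89}.

A \emph{rounding rule} is given by signposts $0=s_0<s_1<s_2<\cdots$ with $t-1\le s_t\le t$. For $z>0$, we let $\rnd{z}=\{t: s_t\le z\le s_{t+1}\}$. Thus $t\in\rnd z$ implies $|t-z|\le1$. Rounding is also monotone: if $z<z'$, $t\in\rnd z$, and $t'\in\rnd{z'}$, then $t\le t'$. D'Hondt's rule has $s_t=t$ and Webster's has $s_t=t-1/2$. The rule is regarded as fixed in all asymptotic statements.

For nonnegative integers $\alpha=(\alpha_1,\ldots,\alpha_d)$, an integer tensor $x$ is an \emph{$\alpha$-approximate proportional apportionment} if its marginals in dimension $i$ differ from $m$ by at most $\alpha_i$ and some scaling $z$ satisfies $x_e\in\rnd{z_e}$ for all $e$. We denote the set of these tensors by $\calA(\calV,m,H;\alpha)$. We call $x$ \emph{LP-based} if there are a scaling $z$ and a real tensor $y$ with marginals $m$ such that
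\begin{equation}\label{eq:lp}
x_e,\ \lfloor y_e\rfloor,\ \lceil y_e\rceil\in\rnd{z_e}\qquad\text{for every }e\in E.
\end{equation}
In this case $|x_e-y_e|\le1$ and $|y_e-z_e|\le1$. The known existence result produces such apportionments, with $y$ and $z$ coming from optimal primal and dual solutions of a linear program.

\begin{proposition}[\citealp{CCV22}; see also Theorem~2 and Lemma~2 of \citealp{CCDV24}]\label{prop:ccv}
If $\sum_i1/(\alpha_i+2)\le1$, then $\calA(\calV,m,H;\alpha)$ contains an LP-based apportionment for every instance.
\end{proposition}

The constant that governs our results is
\begin{equation}\label{eq:kappa}
\kappa=\max\big\{(t-q)\log(q/z):\ q,z>0,\ t\in\rnd z\big\}.
\end{equation}
The expression is positive only if $q$ lies strictly between $t$ and $z$. For $t=0$ its maximum is $s_1/\eu$. For $t\ge1$ it is at most $(t-z)^2/(4\min\{t,z\})$, because $|\log(q/z)|\le|q-z|/\min\{q,z\}$. Hence the maximum in \eqref{eq:kappa} is attained, and it equals $1/\eu$ for D'Hondt and $1/(2\eu)$ for Webster.

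Finally, let $\sigma\in(0,1)$ and $\kappa^*$ be defined by
\begin{equation}\label{eq:sigma}
\kappa^*=\frac{\sigma}{\eu}=\max_{q>0}\,(1-q)\log\frac q\sigma .
\end{equation}
The solution is unique, since one side increases with $\sigma$ and the other decreases. Numerically, $\sigma=0.4197\ldots$ and $\kappa^*=0.1544\ldots$. The \emph{$\sigma$-rule} has $s_1=\sigma$ and $s_t=t-1/2$ for $t\ge2$. Its constant is $\kappa^*$: the cases with $z<1/2$ are covered by \eqref{eq:sigma}, and all others contribute at most $1/8$.

\section{Proportional Apportionments and the Fair Share}\label{sec:divisor}

In this section, we determine how far proportional apportionments can be from the fair share. We prove the upper bound in Section~\ref{subsec:upper}, match it in Section~\ref{subsec:lower}, and remove the restriction on the house size in Section~\ref{subsec:large}.

\subsection{An Upper Bound}\label{subsec:upper}

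\begin{theorem}\label{thm:upper}
In every dimension and for every instance, each LP-based apportionment $x$ satisfies
\[
\|x-f\|_1\le\sqrt{\kappa HK}+(2+\sqrt\kappa)K.
\]
\end{theorem}

\begin{proof}
Let $y$ and $z$ be as in \eqref{eq:lp}, and let $a_e=\max\{|y_e-f_e|-1,0\}$. We claim that
\[
(y_e-f_e)\log\frac{z_e}{f_e}\ge\frac{2a_e^2}{z_e+f_e}-\kappa\qquad\text{for every }e\in E.
\]
The left-hand side is affine in $y_e$, and by \eqref{eq:kappa} it is at least $-\kappa$ at both $\lfloor y_e\rfloor$ and $\lceil y_e\rceil$. This settles the case $a_e=0$. If $a_e>0$, then $z_e-f_e$ has the sign of $y_e-f_e$ and absolute value at least $a_e$, so the claim follows from $|\log(z_e/f_e)|\ge2|z_e-f_e|/(z_e+f_e)$.

Since $\log(z/f)$ is additive, the left-hand sides add up to zero by \eqref{eq:orth}. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_ea_e\Big)^2\le\sum_e\frac{2a_e^2}{z_e+f_e}\cdot\sum_e\frac{z_e+f_e}2\le\kappa K(H+K).
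\]
The theorem follows because $|x_e-f_e|\le a_e+2$.
\end{proof}

\subsection{A Matching Lower Bound}\label{subsec:lower}

From now on $d=3$. Unless stated otherwise, limits are taken as $n\to\infty$ and are uniform over cells, and $a\sim b$ means $a/b\to1$.

\begin{theorem}\label{thm:lower}
Let $H$ and $\alpha$ depend on $n$, with $H/K\to\infty$ and $\alpha_i=o(K/n_i)$ for each $i$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $(n_1,n_2,n_3)=(n,n,n)$ and $\log H=o(n)$, or
\item $(n_1,n_2,n_3)=(n,n,r)$ for a fixed $r\ge2$, and $H=o(n^{2r+2})$.
\end{enumerate}
Then there are instances of this shape and house size, each with a set $B$ of $o(n)$ cells, in which every $x\in\calA(\calV,m,H;\alpha)$ satisfies
\[
\|x-f\|_1\ge\sum_{e\in B}|x_e-f_e|\ge(1-o(1))\sqrt{\kappa HK}.
\]
In case (i), for large $n$ there are also instances in which every such $x$ satisfies $\|x-f\|_\infty\ge\frac1{30}\sqrt{\kappa HK}$.
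\end{theorem}

The condition on $\alpha$ cannot be relaxed to $\alpha_i=K/n_i$, since rounding $f$ itself would then be allowed. In case (i), Theorems~\ref{thm:upper} and~\ref{thm:lower} also show that the worst-case $3$-dimensional Gallagher index of LP-based apportionments, which is proportional to $\|x-f\|_2/H$, is $\Theta(\sqrt{K/H})$.

The idea is to give almost all cells the same small share, so that they are all rounded in the same direction. The resulting imbalance must be absorbed by a few large cells, which we arrange so that absorbing one seat moves about $P$ seats. This gives an error of order $PK$. The alternative is to change the multipliers enough to round the small cells differently, which gives an error of order $H/P$. We will take $P$ of order $\sqrt{H/K}$.

\paragraph{The amplifier.}
Fix integers $r\ge2$ and $b_1,\ldots,b_r\ge2$, and let $p_j=b_1\cdots b_{j-1}$, so that $p_1=1$. Take a bipartite graph between districts and lists formed by $r$ cycles, of lengths $2b_1,\ldots,2b_r$, which share one district $v_0$ and are otherwise disjoint. Call the edges of each cycle alternately positive and negative, and mark one negative edge in each cycle. We turn the edges into cells by giving each of them a group in $\{0,\ldots,r-1\}$:
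\begin{enumerate}[label=(\alph*)]
\item In cycle $j<r$, the positive edges get group $j$, the marked edge gets group $j-1$, and the other edges get group $0$.
\item In cycle $r$, the marked edge gets group $r-1$. We choose $\lfloor b_r/2\rfloor$ lists of this cycle that are not on the marked edge, and give group $1$ to both edges at each of them. The other edges get group $0$.
\end{enumerate}
The lists chosen in (b) only serve to obtain gender parity later. The \emph{amplifier} is the product $G=G_1\times G_2\times G_3$ of these districts, lists, and groups. On the cells of cycle $j$ let $c_e=\pm p_j$, according to the sign of the edge, and let $c_e=0$ elsewhere. Let $g$ be the marked cell of the first cycle, and let $B$ consist of all other cells of the cycles. For an additive function $\psi$, we write
\[
\|\psi\|=\sum_{e\in B}|c_e|\,|\psi(e)|.
\]
The next lemma shows how the values on $B$ control an additive function everywhere.

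\begin{lemma}\label{lem:amplifier}
Every additive function $\psi$ on $G$ satisfies
\[
\psi(g)=\sum_{e\in B}c_e\psi(e),\qquad \max_j|\psi_3(j)-\psi_3(0)|\le\frac{\|\psi\|}{b_1},\qquad\max_{e\in G}|\psi(e)|\le5\|\psi\|.
\]
Moreover, every element lies in a cell of $B$, and every function on $B$ extends to an additive function on $G$.
\end{lemma}

\begin{proof}
The signs alternate along each cycle, so $c$ has marginal zero at all districts and lists. Its marginal at a group $j\ge1$ is $b_jp_j-p_{j+1}=0$, and hence its marginal at group $0$ is zero as well. Since $c_g=-1$, the identity follows from \eqref{eq:orth}.

We may assume that $\psi_1(v_0)=\psi_3(0)=0$. For $1\le j<r$, the restriction of $c$ to cycles $j+1,\ldots,r$ has marginal $-p_{j+1}$ at group $j$, marginal $p_{j+1}$ at group $0$, and marginal zero elsewhere. Its inner product with $\psi$ is therefore $-p_{j+1}\psi_3(j)$, which gives
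\[
|\psi_3(j)|\le\|\psi\|/p_{j+1}\le\|\psi\|/b_1.
\]

Now let $v\in G_i$ be a district or list in cycle $j$, and walk from $v_0$ to $v$ along this cycle, avoiding the marked edge. The alternating sum of $\psi$ along the path has absolute value at most $\|\psi\|$, and it equals $\pm\psi_i(v)$ plus the contribution of the groups. If $j<r$, this contribution is at most $b_j|\psi_3(j)|\le\|\psi\|$ in absolute value. If $j=r$, the group terms cancel at each list that the path crosses, leaving at most $|\psi_3(1)|\le\|\psi\|$. Thus $|\psi_i(v)|\le2\|\psi\|$, and the last inequality follows.

In particular, an additive function that vanishes on $B$ is zero. The indicator of a slice is additive, so every slice meets $B$. Finally, the additive functions form a space of dimension $|G_1|+|G_2|+|G_3|-2=2\sum_jb_j-1=|B|$, so restriction to $B$ is a bijection.
\end{proof}

\paragraph{Twins.}
We enlarge the amplifier by letting $N_i=G_i\cup S_i$, where $S_i$ is a possibly empty set of new elements called \emph{twins}. For each $i$, fix a cell $h^i\in B$ that contains $g_i$. The \emph{anchor} $a(v)$ of a twin $v\in S_i$ is the cell obtained from $h^i$ by replacing $g_i$ with $v$. The cells of $B$ and the anchors are \emph{heavy}, and all other cells are \emph{light}. The light cells in $S_1\times S_2\times N_3$ are the \emph{main} cells.

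Let $\pi(e)\in G$ be obtained from $e$ by replacing any twin in dimension $i$ with $g_i$. Every additive function satisfies
\begin{equation}\label{eq:twin}
\psi(e)=\psi(\pi(e))+\sum_{i:\,e_i\in S_i}\big(\psi(a(e_i))-\psi(h^i)\big).
\end{equation}
Lemma~\ref{lem:amplifier} gives $|\psi(g)|\le\|\psi\|$. Together with \eqref{eq:twin}, it also shows that if $|\psi|\le\beta$ on the heavy cells, then
\begin{equation}\label{eq:control}
|\psi(e)|\le5\|\psi\|+6\beta\ \text{ for all $e$},\qquad|\psi(e)-\psi(g)|\le\frac{\|\psi\|}{b_1}+6\beta\ \text{ for all main $e$}.
\end{equation}
Each twin lies in exactly one heavy cell, which contains no other twin. Hence every function on the heavy cells extends to an additive function on $E$.

\paragraph{Weights.}
The shares of the cells in $B$ will be proportional to weights $w_e\ge|c_e|$. We write
\[
\theta_e=\frac{|c_e|}{w_e}\le1,\qquad W=\sum_{e\in B}w_e,\qquad R=\sum_{e\in B}\frac{c_e^2}{w_e}.
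\]
Let $\phi$ be the additive function that equals $c_e/w_e$ on $B$ and zero on the anchors. Then $\phi(g)=\|\phi\|=R$. When $b_1,R\to\infty$, it follows from \eqref{eq:control} that
\begin{equation}\label{eq:phi}
\phi(e)=O(R)\ \text{ for all $e$},\qquad\phi(e)\sim R\ \text{ for all main $e$}.
\end{equation}

\begin{lemma}\label{lem:parameters}
As $P\to\infty$, there are weighted amplifiers of each of the following types, all with $b_1\to\infty$ and $\min_ew_e\to\infty$:
\begin{enumerate}[label=(\Alph*)]
\item $W\sim R\sim P$, with $O(\log P)$ elements;
\item $W\sim R\sim P$, with any fixed number $r\ge2$ of groups and $O(P^{1/r})$ elements;
\item $W\le(7/4+o(1))P$, $R\ge(1/2-o(1))P$, and $\sum_e\theta_e\le14$, with $O(\log P)$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
For (A), choose $r$ with $\log P\le P/2^{r+1}<2\log P$, and let $b_1=\lceil P/2^{r+1}\rceil$ and $b_2=\cdots=b_r=2$. For (B), let $b_j=\lceil(P/2)^{1/r}\rceil$ for all $j$. In both cases,
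\[
\sum_{e\in B}|c_e|=2\sum_{j=1}^rb_1\cdots b_j-1\sim P\qquad\text{and}\qquad|B|\sqrt{b_1}=o(P).
\]
The weights $w_e=|c_e|+\sqrt{b_1}$ thus give $W\sim P$. They also give $R\sim P$, because $(\sum_B|c_e|)^2/W\le R\le\sum_B|c_e|$.

For (C), take the amplifier of (A), in which $p_r\sim P/8$, and let $w_e=\sqrt{|c_e|p_r}$. Then $\theta_e=\sqrt{|c_e|/p_r}$, so
\[
\sum_{e\in B}\theta_e\le\frac{2b_1}{\sqrt{p_r}}+4\sum_{k\ge0}2^{-k/2}\le14
\]
for large $P$. Hence $W=p_r\sum_e\theta_e\le14p_r$, and the last cycle alone gives $R\ge4p_r$.
\end{proof}

The next lemma makes precise the two sources of error described above. Fix a maximizer $(t^*,q^*,z^*)$ in \eqref{eq:kappa}, and let $\delta=|t^*-q^*|$ and $L=|\log(q^*/z^*)|$, so that $\delta L=\kappa$.

\begin{lemma}\label{lem:dichotomy}
Consider amplifiers from Lemma~\ref{lem:parameters} with $o(n)$ elements, enlarged by twins so that $n_1=n_2=n$. Suppose that the fair share satisfies
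\[
f_e\sim Mw_e\ \text{ on $B$},\qquad f_e\to q^*\ \text{ on the light cells},\qquad\frac{f_{a(v)}}{K/n_i}\to\infty\ \text{ for $v\in S_i$},
\]
where $M\ge K$. If $\alpha_i=o(K/n_i)$ for each $i$, then every $x\in\calA(\calV,m,H;\alpha)$ satisfies
\[
\max\Big\{\max_{e\in B}|x_e-f_e|,\ \sum_{e\in B}\theta_e|x_e-f_e|\Big\}\ge(1-o(1))\min\{LM,\ \delta KR\}.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and suppose that the left-hand side is at most $(1-\varepsilon)LM$ along a subsequence. It suffices to show that it is then at least $(1-o(1))\delta KR$. Let $z=f\exp(\psi)$ be a scaling that rounds to $x$.

For $e\in B$ we have $|z_e-f_e|\le|x_e-f_e|+1=O(M)$, which is $o(f_e)$ because $w_e\to\infty$. Hence $\psi=o(1)$ on $B$ and, as $|B|=o(M)$,
\[
\|\psi\|\le(1+o(1))\sum_{e\in B}\frac{\theta_e(|x_e-f_e|+1)}M\le(1-\varepsilon+o(1))L.
\]

Next consider a twin $v\in S_i$. All cells in its slice except $a(v)$ are light, so
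\[
x_{a(v)}\le m_v+\alpha_i=f_{a(v)}+O(K/n_i),
\]
and thus $\psi(a(v))\le o(1)$. By \eqref{eq:twin} and Lemma~\ref{lem:amplifier}, $\psi$ is bounded above by a constant on all of $E$. Every light cell therefore receives $O(1)$ seats. This in turn gives $x_{a(v)}\ge f_{a(v)}-O(K/n_i)$, so $\psi=o(1)$ on all heavy cells.

By \eqref{eq:control}, for large $n$ every main cell satisfies $|\log(z_e/q^*)|<L$. If $t^*<q^*<z^*$, this gives $z_e<z^*$ and hence $x_e\le t^*$. If $z^*<q^*<t^*$, it gives $z_e>z^*$ and hence $x_e\ge t^*$. In either case, the errors $x_e-f_e$ on the $(1-o(1))K$ main cells have a common sign and absolute value at least $\delta-o(1)$.

We finally test the errors against $\phi$. Since $\phi=O(R)$, its summands $\phi_i$ can be chosen to be $O(R)$ as well. Grouping by slices, we obtain
\[
\sum_{e\in E}\phi(e)(x_e-f_e)=O(R)\sum_i\alpha_in_i=o(KR).
\]
By \eqref{eq:phi}, the main cells contribute at least $(1-o(1))\delta KR$ to this sum in absolute value. The other $o(K)$ light cells contribute $o(KR)$, and the anchors contribute zero. The cells of $B$, on which $|\phi(e)|=\theta_e$, must make up the difference. Therefore $\sum_B\theta_e|x_e-f_e|\ge(1-o(1))\delta KR$.
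\end{proof}

It remains to realize these shares in an instance with the given house size.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P=\sqrt{LH/(\delta K)}$, so that $P\to\infty$ and $LH/P=\delta KP=\sqrt{\kappa HK}$. Take an amplifier of type (A) in case (i) and of type (B) in case (ii). By the assumption on $H$ it has $o(n)$ elements, and we add twins to reach the required shape.

Let $M=H/W$, which exceeds $K$ for large $n$, and let $A=H^{3/4}K^{1/4}$. We choose a rational tensor $u$ with $u_e\to q^*$ on the light cells and $u_{a(v)}=\lceil A/n_i\rceil$ for $v\in S_i$. These entries add up to $o(H)$, so we can choose $u_e\sim Mw_e$ on $B$ in such a way that the total is exactly $H$.

Round each marginal of $u$ up or down to an integer $m_v$, keeping the total $H$ in every dimension, and let $\xi_v\in(-1,1)$ be the change. The tensor
\[
f_e=u_e+\sum_{i=1}^3\frac{n_i}K\,\xi_{e_i}
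\]
has marginals $m$ and differs from $u$ by $O(1/n)$ in each cell. Let $\calV$ be an integral multiple of $f$. Then $f$ is the fair share, and Lemma~\ref{lem:dichotomy} applies. Since $\theta_e\le1$ and $LM\sim\delta KR\sim\sqrt{\kappa HK}$, the first claim follows.

For the second claim, use type (C). The right-hand side in Lemma~\ref{lem:dichotomy} is now at least $(1/2-o(1))\sqrt{\kappa HK}$, while the left-hand side is at most $14\|x-f\|_\infty$.
\end{proof}

We remark that, for $r=2$, these instances can be taken to be inputs of the method TPM of \citet{CCDV24}. That method derives the list marginals from the votes by D'Hondt's rule, imposes gender parity, and deviates by at most $(1,0,4)$. Our votes are proportional to $f$, so the list marginals are exact quotas and agree with D'Hondt's rule. By (b), each of the two groups carries a fraction $1/2+o(1)$ of $W$. Multiplying $u$ on $B$ by a factor $1+o(1)$ that depends only on the group makes the group totals $\lceil H/2\rceil$ and $\lfloor H/2\rfloor$. Thus the error of TPM reaches $(1-o(1))\sqrt{HK/\eu}$ throughout the range of case (ii).

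\subsection{Houses of Arbitrary Size}\label{subsec:large}

For a fixed shape, the error eventually stops growing with $H$. The following theorem shows that the ranges in Theorem~\ref{thm:lower} end where this happens. Fix $\alpha$ with $\sum_i1/(\alpha_i+2)\le1$, and let
\[
\Delta(n_1,n_2,n_3)=\sup\ \min_{x\in\calA(\calV,m,H;\alpha)}\|x-f\|_\infty,
\]
where the supremum is over all instances of the given shape.

\begin{theorem}\label{thm:large}
We have $\Delta(n,n,n)=2^{\Theta(n)}$, and $\Delta(n,n,r)=\Theta(n^{r+1})$ for every fixed $r\ge2$.
\end{theorem}

\begin{proof}
For the upper bounds, take $x,y,z$ as in Proposition~\ref{prop:ccv} and \eqref{eq:lp}. Consider the incidence matrix of elements and cells, with one redundant group row deleted, and let $\mu$ be the largest absolute value of its minors. The vector $y-f$ lies in its kernel. It is therefore a sum of at most $K$ kernel vectors of minimal support whose nonzero entries have the same signs as the corresponding entries of $y-f$ \citep{Roc69}.

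Let $k$ be one of these vectors. By \eqref{eq:orth}, $\sum_ek_e\log(z_e/f_e)=0$, so some $e$ in the support of $k$ has $(y_e-f_e)(z_e-f_e)\le0$. For this cell,
\[
0<|k_e|\le|y_e-f_e|\le|y_e-z_e|\le1.
\]
By Cramer's rule, $k$ is a multiple of an integer vector with entries bounded by $\mu$. Hence $\|k\|_\infty\le\mu$ and $\|x-f\|_\infty\le1+K\mu$. For the shape $(n,n,n)$, Hadamard's inequality gives $\mu\le3^{3n/2}$. For the shape $(n,n,r)$, the district and list rows form a totally unimodular matrix, so expanding along the group rows gives $\mu\le(2n+r)^{r-1}$.

For the lower bounds, suppose first that $\Delta(n,n,n)\le2^{o(n)}$ along a subsequence. Theorem~\ref{thm:lower} with $H=\lceil n^4+\Delta(n,n,n)^2\rceil$ then gives a cell error larger than $\Delta(n,n,n)$, a contradiction. Suppose next that $\Delta(n,n,r)\le\varepsilon_nn^{r+1}$ along a subsequence, where $1/n\le\varepsilon_n\to0$. Theorem~\ref{thm:lower} with $H=\lceil\varepsilon_nn^{2r+2}\rceil$ gives a total error of $\Omega(\sqrt{\varepsilon_n}\,n^{r+2})$ on at most $n$ cells, again a contradiction.
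\end{proof}

\section{Consistent Methods: An Axiomatic Lower Bound}\label{sec:consistent}

In this section, we show that these errors cannot be avoided by leaving the class of divisor methods. A \emph{method} $F$ maps every three-dimensional instance to a nonempty set of nonnegative integer tensors, its \emph{outputs}. We do not require the outputs to meet the marginals, even approximately.

A \emph{block} is a product $E'=N_1'\times N_2'\times N_3'$ of nonempty subsets $N_i'\subseteq N_i$. Suppose that $x$ is an output and that its restriction $x_{E'}$ has positive marginals. The \emph{restricted instance} has votes $\calV_{E'}$, and its marginals and house size are those of $x_{E'}$. Following \citet{BD89} and \citet{CCDV24}, we call $F$ \emph{consistent} if the following conditions always hold:
\begin{enumerate}[label=(C\arabic*)]
\item $x_{E'}$ is an output for the restricted instance;\label{c1}
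\item replacing $x_{E'}$ in $x$ by any other output for the restricted instance gives an output for the original instance.\label{c2}
\end{enumerate}
Our lower bounds use only \ref{c1}.

A general method need not treat the light cells alike, and it could use some of them to cancel the effect of the others. We rule this out by comparing eight blocks. For an amplifier with twins and a set $J\subseteq[3]=\{1,2,3\}$, let $E_J$ be the block obtained by deleting the twins in the dimensions outside $J$. Each $E_J$ is again an amplifier with twins, so \eqref{eq:control} applies to it. By inclusion--exclusion, every tensor $y$ satisfies
\begin{equation}\label{eq:ie}
\sum_{e\in S_1\times S_2\times S_3}y_e=\sum_{J\subseteq[3]}(-1)^{3-|J|}\sum_{e\in E_J\text{ light}}y_e.
\end{equation}

\subsection{Exponential Errors}

\begin{theorem}\label{thm:exp}
Let $F$ satisfy \ref{c1} and let $r\ge2$. Then some instance with at most $2r+1$ elements in each dimension has an output $x$ with $\|x-f\|_\infty>2^{r-6}$.
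\end{theorem}

\begin{proof}
Suppose that all outputs for such instances have cell errors at most $D=2^{r-6}$. Take the amplifier with $b_1=\cdots=b_r=2$ and add one twin in each dimension. Let $g^*$ be the cell formed by the three twins. For an integer $M$, give the heavy cells the value $M$ and the light cells the value $1$. Then add $\pm1/2$, with alternating signs, on a $2\times2\times2$ block containing $g^*$. The resulting tensor $f$ has integer marginals and is the fair share for the votes $2f$. Let $x$ be an output. We keep $r$ fixed and let $M\to\infty$.

For large $M$, the restriction of $x$ to each $E_J$ has positive marginals. Let $f^J=f\exp(\psi_J)$ be the fair share of the restricted instance. By \ref{c1}, $|x_e-f^J_e|\le D$, and hence $|f^J_e-f_e|\le2D$ on $E_J$. Thus $\psi_J\to0$ on the heavy cells of $E_J$, and by \eqref{eq:control} on all its cells. In particular, $f^J_e-f_e\to0$ on the light cells.

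Choose a cell $e^*$ of the last cycle other than $h^1,h^2,h^3$. Let $\chi$ be the additive function that equals one on $e^*$ and zero on all other heavy cells. By Lemma~\ref{lem:amplifier} and \eqref{eq:twin}, $|\chi(g^*)|=|c_{e^*}|=2^{r-1}$. Applying \eqref{eq:orth} to $x$ and $f^J$ on $E_J$ gives
\[
\Big|\sum_{e\in E_J\text{ light}}\chi(e)(x_e-f_e)\Big|\le|x_{e^*}-f^J_{e^*}|+o(1)\le D+o(1).
\]
By \eqref{eq:ie}, $2^{r-1}|x_{g^*}-f_{g^*}|\le8D+o(1)=2^{r-3}+o(1)$. This is impossible, since $|x_{g^*}-f_{g^*}|\ge1/2$.
\end{proof}

\subsection{The Optimal Constant}

We measure the accuracy of a method in large houses by
\[
\gamma(F)=\lim_{\rho\to\infty}\ \sup\Big\{\frac{\|x-f\|_1}{\sqrt{HK}}:\ x\text{ is an output for an instance with }H\ge\rho K\Big\}.
\]
Given a rounding rule and $\alpha$ with $\sum_i1/(\alpha_i+2)\le1$, such as $\alpha=(1,1,1)$, we define a method $F_\alpha$ as follows. It returns all proportional apportionments with exact marginals if there are any, and all LP-based members of $\calA(\calV,m,H;\alpha)$ otherwise.

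\begin{theorem}\label{thm:optimal}
Every method $F$ satisfying \ref{c1} has $\gamma(F)\ge\sqrt{\kappa^*}$. Equality is attained by the consistent method $F_\alpha$ with the $\sigma$-rule.

Moreover, suppose that $F$ satisfies \ref{c1} and $\gamma(F)<\infty$, and let $H\ge n^8$ with $\log H=o(n)$. Then there are instances with $(1+o(1))n$ elements in each dimension and house size $(1+o(1))H$ that have an output $x$ with $\|x-f\|_1\ge(1-o(1))\sqrt{\kappa^*Hn^3}$.
\end{theorem}

The claim about $F_\alpha$ is a special case of the following lemma.

\begin{lemma}\label{lem:consistent}
For every rounding rule, $F_\alpha$ is consistent and $\gamma(F_\alpha)=\sqrt\kappa$.
\end{lemma}

\begin{proof}
A proportional apportionment with exact marginals is LP-based, with $y=x$. Hence all outputs are LP-based, and the value of $\gamma$ follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

Let $x$ be an output, with $y$ and $z$ as in \eqref{eq:lp}. Its restriction to a block $E'$ is proportional and meets the marginals of the restricted instance exactly, which proves \ref{c1}. Any other output $x'$ for that instance then has exact marginals too. If $x'$ rounds the scaling $z'$, then \eqref{eq:orth} gives
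\[
\sum_{e\in E'}(x_e-x'_e)\log(z_e/z'_e)=0.
\]
All terms are nonnegative by monotonicity, so each $e\in E'$ has $x'_e=x_e$ or $z'_e=z_e$. In both cases $x'_e\in\rnd{z_e}$. Substituting $x'$ into $x$ thus preserves \eqref{eq:lp} and all marginals, which proves \ref{c2}.
\end{proof}

For the lower bound, we present the method with a huge number of cells of share about $\sigma$. It must round a large block of them in the same direction, and by \eqref{eq:sigma} both directions are equally costly. The two directions call for different amplifiers, so the instance contains both.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
By Lemma~\ref{lem:consistent}, it suffices to prove the last assertion. Fix $C>\gamma(F)$, and write $K=n^3$ and $A=H^{3/4}K^{1/4}$. Let $\bar q$ be the maximizer in \eqref{eq:sigma}, and set
\[
(\delta_0,L_0)=(\sigma/\eu,\,1),\qquad(\delta_1,L_1)=(1-\bar q,\,\log(\bar q/\sigma)),
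\]
so that $\delta_0L_0=\delta_1L_1=\kappa^*$. For $j\in\{0,1\}$, take an amplifier $G^j$ of type (A) with $P=\sqrt{L_jH/(\delta_jK)}$. Denote its parameters by $B_j,W_j,R_j$, and let $M_j=H/W_j$. Then
\begin{equation}\label{eq:balance}
L_jM_j\sim\delta_jKR_j\sim\sqrt{\kappa^*HK}.
\end{equation}

\medskip\noindent{\bf A large instance.}
Take the two amplifiers on disjoint elements, and add to each dimension one new element that serves as a twin for both. Let $\Gamma$ be the product of the three resulting sets, so that $|\Gamma|=O(\log^3H)$. Choose a rational tensor $u$ on $\Gamma$ with $u_e\sim M_jw_e$ on $B_j$, with $u_e=\lceil A/n\rceil$ on the six anchors, and with $u_e\to\sigma$ elsewhere. Its total is $U\sim2H$. Let $\eta=C\sqrt{U|\Gamma|}$. The assumptions $\log H=o(n)$ and $H\ge n^8$ give
\begin{equation}\label{eq:scales}
\eta=o(\sqrt{HK}),\qquad K\eta=o(H),\qquad\sqrt{HK}=o(A/n).
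\end{equation}

Replace every element by $T$ copies, and let each cell inherit its value of $u$. Here $T$ is a multiple of all denominators in $u$ and is sufficiently large in terms of $n$. The new tensor has integer marginals, so it is the fair share of an instance whose votes are proportional to it. This instance has $T^3|\Gamma|$ cells and $T^3U$ seats. Since $U/|\Gamma|\to\infty$, for large $n$ an output $x$ satisfies $\|x-u\|_1\le T^3\eta$.

\medskip\noindent{\bf A block rounded in one direction.}
Select one copy of every element, uniformly and independently. On the resulting copy of $\Gamma$, the expected $\ell_1$ distance between $x$ and $u$ is at most $\eta$. Fix the copies of the elements of $G^0$ and $G^1$ so that the conditional expectation is still at most $\eta$. By Markov's inequality, at least half of the $T^3$ triples of twins complete them to a copy of $\Gamma$ with distance at most $2\eta$. Each triple is a cell. Either half of these cells receive no seat, in which case we set $j=0$, or half of them receive at least one seat, in which case we set $j=1$.

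By a theorem of \citet{Erd64}, if $T$ is large enough in terms of $n$, every subset of $\{1,\ldots,T\}^3$ of density at least $1/4$ contains a product $Q=S_1\times S_2\times S_3$ with $|S_i|=n$. We apply this to the cells just found. Let $E$ be the block formed by the fixed copy of $G^j$ and the twins $S_1,S_2,S_3$, and drop the index $j$ from the parameters. Every cell of $E$ lies in the copy of $\Gamma$ given by some triple in $Q$. Hence
\begin{equation}\label{eq:close}
|x_e-u_e|\le2\eta\ \text{ for all }e\in E,\qquad\sum_{e\in B}|x_e-u_e|\le2\eta.
\end{equation}

\medskip\noindent{\bf The eight restricted instances.}
By \eqref{eq:scales} and \eqref{eq:close}, the restriction of $x$ to each $E_J$ has positive marginals and total $(1+o(1))H$. Let $f^J=u\exp(\psi_J)$ be the fair share of the restricted instance, and let $D_J=\|x_{E_J}-f^J\|_1$. We abbreviate $f=f^{[3]}$ and $D=D_{[3]}$. By \ref{c1}, $D_J\le C\sqrt{2H|E_J|}$. Since $|E|\sim K$ and $|E_J|=o(K)$ for $J\ne[3]$, we obtain $D=O(M)$ and $D_J=o(M)$ for $J\ne[3]$.

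On the heavy cells of $E_J$, we have $|f^J_e-u_e|\le D_J+2\eta=O(M)=o(u_e)$. Thus $\psi_J=o(1)$ on these cells, and by \eqref{eq:close},
\[
\|\psi_J\|\le(1+o(1))\sum_{e\in B}\frac{|f^J_e-u_e|}M\le\frac{D_J}M+o(1).
\]
By \eqref{eq:control}, it follows that $f^J_e=O(1)$ on the light cells.

Now fix $\varepsilon>0$ and suppose that $D\le(1-\varepsilon)LM$ along a subsequence. Then \eqref{eq:control} gives $|\log(f_e/\sigma)|<L$ on $Q$ for large $n$. If $j=0$, every $e\in Q$ has $x_e=0$ and $f_e>\sigma/\eu$. If $j=1$, every $e\in Q$ has $x_e\ge1$ and $f_e<\bar q$. In either case the errors on $Q$ have a common sign and absolute value at least $\delta$, so \eqref{eq:phi} yields
\begin{equation}\label{eq:Q}
\Big|\sum_{e\in Q}\phi(e)(x_e-f_e)\Big|\ge(1-o(1))\delta KR.
\end{equation}

On the other hand, $|\phi|\le1$ on the heavy cells, so \eqref{eq:orth} gives
\[
\Big|\sum_{e\in E_J\text{ light}}\phi(e)(x_e-f^J_e)\Big|\le D_J\qquad\text{for every }J.
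\]
For $J\ne[3]$, replacing $f^J$ by $f$ changes this sum by $O(R|E_J|)=o(KR)$, and $D_J=o(KR)$ by \eqref{eq:balance}. By \eqref{eq:ie}, the left-hand side of \eqref{eq:Q} is therefore at most $D+o(KR)$.

Since $\varepsilon$ was arbitrary, we conclude that $D\ge(1-o(1))\min\{LM,\delta KR\}$. By \eqref{eq:balance}, the restricted instance on $E$ has the required properties.
\end{proof}

\section{Discussion}

We have studied how much of the fair share survives when seats must be whole. For elections with positive votes and many more seats than cells, the worst-case $\ell_1$ error of LP-based apportionments is $(1+o(1))\sqrt{\kappa HK}$. In $n\times n\times n$ elections, it keeps growing until the house is exponentially large. Over all three-dimensional elections, no consistent method improves on this order, and the $\sigma$-rule has the best constant. A designer must therefore choose between consistency, one of the axioms used to single out the fair share, and a guarantee of staying within $O(K)$ seats of it.

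These are asymptotic worst-case results. The Chilean election studied by \citet{CCDV24} had fewer seats than cells, so it lies outside our regime, and our instances do not contradict their experimental findings. It would be useful to identify conditions on the votes, checkable in real elections, that exclude large amplifiers.

Three mathematical questions remain open. We have not determined the base of the exponential in Theorems~\ref{thm:large} and~\ref{thm:exp}. Our lower bounds for consistent methods use many groups, so the optimal constant for two genders may be smaller than $\kappa^*$. Finally, our optimal method deviates slightly from the marginals, and we do not know whether a consistent method that always meets them exactly can attain the same constant.

\end{document}
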